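\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1:}}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\Oc}{\Omega_c}

\title{\bf Conflicting antithetic controllers, collocated on a\\ stable positive linear plant, solve an obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable positive linear networks under any number of antithetic controllers, each actuating the node that it senses. The set-points may conflict, in which case the closed loop has no equilibrium. We show that the plant state nevertheless converges, for all gains and annihilation rates, to the solution of an obstacle problem, and we find the exact rate under conflict, which is $t^{-1}$ or $t^{-1/2}$. Convergence also holds for a species that diffuses and degrades in a smooth bounded domain of dimension at most three, under a regularity and a boundary condition on the set-point profile. The proof uses a convex Lyapunov function that need not be bounded from below, together with a hole-filling argument.
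\end{abstract}

\section{Introduction}
The antithetic controller of Briat, Gupta and Khammash~\cite{BGK} realizes integral action with two species that annihilate each other. Jongeneel~\cite{Jong} recently proved that it globally stabilizes a first-order linear plant, provided that the constant disturbance is small enough for a positive equilibrium to exist. This proviso is easily violated when plants are coupled. The controller can only add material, so a cell that receives too much from its neighbors cannot reach its set-point, and its controller winds up. We ask what the plant does then. For stable positive linear plants with collocated sensing and actuation, we show that the plant still settles, at the smallest profile above the set-points that nonnegative inputs can sustain.

\section{Antithetic feedback with conflicting set-points}
Let $\Omega$ be a set of cells and let $\Oc\subseteq\Omega$ be those that carry a controller. We consider
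\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=-Mx+u+d &&\text{on }\Omega,\\
\dot z_1&=r-\mu z_1z_2 &&\text{on }\Oc,\\
\dot z_2&=\theta x-\mu z_1z_2 &&\text{on }\Oc,
\end{aligned}
\end{equation}
with $u:=kz_1$ on $\Oc$ and $u:=0$ elsewhere. The parameters $k,r,\mu,\theta>0$ and the disturbance $d\ge0$ are constant in time, but may differ from cell to cell. Products, quotients and inequalities are understood cellwise. The set-point is $\rho:=r/\theta$. We work in two settings.
\begin{itemize}
\item[(N)] \emph{Networks.} Here $\Omega=\{1,\dots,n\}$ and $-M$ is a Metzler and Hurwitz matrix, not necessarily symmetric. Every node can be reached from $\Oc$, where $j\to i$ is an edge if $M_{ij}<0$.
\item[(T)] \emph{Tissues.} Here $\Oc=\Omega$ is a smooth bounded domain in $\mathbb R^n$ with $n\le3$, and $M=-D\Delta+\gamma$ with $D>0$ and Neumann boundary conditions. The functions $\gamma,k,r,\mu,\theta>0$ and $d\ge 0$, as well as the initial data, are continuous on $\overline\Omega$. Moreover, $\rho\in C^2(\overline\Omega)$ and its outward normal derivative satisfies $\partial_\nu\rho\le0$.
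\end{itemize}
The system in~\cite{Jong} is (N) with $n=1$.

An equilibrium of \eqref{eq:sys} must have $x=\rho$ and $u>0$ on all of $\Oc$. To see how restrictive this is, take two controlled cells with degradation rate $\gamma$, exchange rate $D$, no disturbance and $\rho_1\ge\rho_2$. An equilibrium exists if and only if
\begin{equation}\label{eq:two}
\rho_2>D\rho_1/(\gamma+D).
\end{equation}
Under fast exchange, a small mismatch of set-points thus suffices to destroy it.

What replaces the equilibrium is the pair $(\hx,\hu)$ that solves the \emph{obstacle problem}
\begin{equation}\label{eq:obs}
\begin{gathered}
M\hx=\hu+d,\qquad \hu=0\ \text{ off }\Oc,\\
\hu\ge0,\qquad \hx\ge\rho,\qquad \hu\,(\hx-\rho)=0\ \text{ on }\Oc .
\end{gathered}
\end{equation}
We recall why it is well posed. In (N), every principal submatrix $M'$ of $M$ has a positive determinant and a nonnegative inverse with positive diagonal, and there is a positive diagonal $Q$ with $QM'+M'^{\top}Q\succ0$ \cite[Ch.~6]{BP}. Eliminating $\hx$ turns \eqref{eq:obs} into a linear complementarity problem whose matrix, a principal submatrix of $M^{-1}$, has positive principal minors. Such a problem has exactly one solution \cite[\S3.3]{CPS}. Also, $\hx>0$. Indeed, $\hx\geq 0$, and if $\hx_i=0$, then $(M\hx)_i\ge0$ forces $\hx_j=0$ for all edges $j\to i$, which leads back to $\Oc$ and contradicts $\hx\ge\rho$.

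In (T), there is a unique solution with $\hu\in L^\infty$ and $\hx\in H^2\cap C^1(\overline\Omega)$. It is obtained by the standard penalization \cite[Ch.~IV]{KS}: replace $\hu$ by $(-D\Delta\rho+\gamma\rho-d)_+$ times a continuous nonincreasing function of $x-\rho$ that equals $1$ on $(-\infty,0]$ and $0$ on $[h,\infty)$. The solutions lie above $\rho$ since $\partial_\nu\rho\le0$, they are bounded in $W^{2,p}$ for all finite $p$, and one lets $h\to0$. In both settings, the maximum principle shows that $\hx$ is the smallest $x$ with $Mx\ge d$ and $x\ge\rho$ on $\Oc$.

Earlier stability results for antithetic feedback concern loops that have an equilibrium. For positive linear plants with one controller, local stability is studied in \cite{Briat} and boundedness of solutions, for $d=0$, is proved in \cite{WOS}. The loss of all nonnegative equilibria is called a negative-equilibrium catastrophe in \cite{PDO}, and both \cite{PDO} and \cite{FGK} modify the controller to prevent the resulting windup. For \emph{projected} integrators, convergence to a complementarity condition is a classical idea \cite{AHU}; see \cite{SP} for a low-gain result and \cite{Agner} for PI control with anti-windup in networks. The system \eqref{eq:sys} has neither a projection nor anti-windup, and we assume neither low gain nor fast annihilation. We know of no earlier convergence result in this situation.

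\begin{theorem}[Global convergence]\label{thm:main}
Consider \eqref{eq:sys} in setting \textup{(N)} or \textup{(T)}. For every nonnegative initial condition, there are $C,\alpha>0$ such that
\[
\|x(t)-\hx\|_\infty\le Ct^{-\alpha}\qquad\forall t\ge1 .
\]
Moreover, $z_2(t)/t\to\theta(\hx-\rho)$ uniformly on $\Oc$, and $u(t)\to\hu$. In \textup{(T)}, the last limit is in the sense of distributions.
\end{theorem}

\begin{proof}
We treat both settings at once. In (T), $\int$ without limits is the integral over $\Omega$ and $\|\cdot\|_H$ is the $H^1$-norm. In (N), let $\omega:=(M^{\top})^{-1}\mathbf 1>0$, put $\int f:=\sum_i\omega_if_i$ and $\gamma:=1/\omega$, and let $\|\cdot\|_H$ be the corresponding $L^2$-norm. In both cases, $\int Mf=\int\gamma f$ for $f$ in the domain of $M$. Terms that involve a controller are read as $0$ off $\Oc$. The constants $c,C>0$ may change from line to line and may depend on the initial condition, but not on time or on the cell.

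We first construct a Lyapunov function whose dissipation up to time $t$ is $O(\ln t)$. We then use its convexity to show that only a vanishing part of this dissipation can occur just before time $t$.

\step{A priori bounds}
The semigroup $e^{-sM}$ is positive, and as $n\le3$ in (T), it satisfies
\begin{equation}\label{eq:semi}
\|e^{-sM}f\|_\infty\le Ce^{-cs}\min\{\|f\|_\infty,\ s^{-3/4}\|f\|_2\}.
\end{equation}
Solutions of \eqref{eq:sys} remain nonnegative. From $\dot z_1\le r$ we get, in turn, $z_1\le C(1+t)$, $x\le C(1+t)$ and $z_2\le C(1+t)^2$, so solutions are global. In (T), $u$ is $C^1$ in time, and hence $x\in C^1((0,\infty);L^2)\cap C((0,\infty);H^2)$. Variation of constants on $[t-1,t]$ now gives, in turn and on $\Oc$, that $z_1\ge ct^{-2}$ for $t\ge1$, that $x\ge ct^{-2}$ for $t\ge2$ and that $z_2\ge ct^{-3}$ for $t\ge3$. Therefore
\begin{equation}\label{eq:log}
|\ln z_2(t)|\le C\ln t\qquad\forall t\ge3 .
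\end{equation}

\step{A Lyapunov function}
Introduce
\[
e:=x-\hx,\qquad \xi:=\frac{x}{\hx},\qquad \sigma:=\sqrt\xi,\qquad \delta:=\frac{\hx}{\rho}-1,\qquad q:=\frac{kr}{\mu z_2},\qquad v:=\frac uq=\frac{\mu z_1z_2}{r}.
\]
Then $\delta\ge0$ and $\hu\delta=0$, and \eqref{eq:sys} becomes
\[
\dot e=-Me+u-\hu,\qquad \dot z_1=r(1-v),\qquad \dot z_2=r\big((1+\delta)\xi-v\big).
\]
Define $V:=\int\big(\hx\,\varphi(\xi)+S(z_1,z_2)\big)$, where
\begin{equation}\label{eq:V}
\varphi(\xi):=\tfrac23(\sigma-1)^2(2\sigma+1),\qquad
S(z_1,z_2):=\frac{(kz_1-\hu)^2}{2kr}+\frac{\hu}{r}z_2-\frac k\mu\ln z_2 .
\end{equation}
For $\hu>0$, the function $S$ is the controller part of the Lyapunov function of \cite{Jong}, up to scaling and an additive constant. In the form \eqref{eq:V} it remains defined and convex for $\hu=0$, although it is then unbounded from below. The first term of $V$ is a general relative entropy in the sense of \cite{MMP}, with $\varphi'(\xi)=2(\sigma-1)$ and $\varphi''(\xi)=1/\sigma$.

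Since $\nabla S=(u-\hu,\ \hu-q)/r$ and $\hu\delta=0$, we have
\begin{equation}\label{eq:Sdot}
\dot S=2u-qv^2-q(1+\delta)\xi+\hu(\xi-1).
\end{equation}
For the plant, let $\psi(\xi):=(\xi-1)\varphi'(\xi)-\varphi(\xi)=\frac23(\sigma-1)^2(\sigma+2)\ge(\sigma-1)^2$. We claim that
\begin{equation}\label{eq:kato}
\varphi'(\xi)\,Me\ \ge\ M\big(\hx\varphi(\xi)\big)+(M\hx)\,\psi(\xi)+\Gamma,
\end{equation}
where $\Gamma:=D\hx|\nabla\xi|^2/\sigma$ in (T) and $\Gamma:=0$ in (N). In (T), this is an identity, by the chain rule. In (N), the left side minus the right side equals, at node $i$,
\[
\sum_{j\ne i}(-M_{ij})\,\hx_j\big(\varphi(\xi_j)-\varphi(\xi_i)-\varphi'(\xi_i)(\xi_j-\xi_i)\big)\ge0 .
\]
Using \eqref{eq:kato}, $M\hx\ge\hu$ and $2(\sigma-1)+(\sigma-1)^2=\xi-1$, we find
\[
\frac{d}{dt}\int\hx\varphi(\xi)\le\int\big(2u(\sigma-1)-\hu(\xi-1)-\gamma\hx\varphi(\xi)-\Gamma\big).
\]
Adding the integral of \eqref{eq:Sdot} and recalling that $u=qv$ yields
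\begin{equation}\label{eq:Vdot}
\dot V\le-W,\qquad W:=\int\big(\gamma\hx\varphi(\xi)+\Gamma+q(v-\sigma)^2+q\delta\xi\big)\ge0 .
\end{equation}
By \eqref{eq:log}, $V(t)\ge c\|u(t)-\hu\|_2^2-C\ln t$. Hence, for $t\ge3$,
\begin{equation}\label{eq:budget}
\|u(t)\|_2^2+\int_3^tW\,ds\le C\ln t,\qquad \|x(t)\|_\infty\le C\sqrt{\ln t},
\end{equation}
where the second bound follows from the first and \eqref{eq:semi}. This gives convergence on average. It does not exclude infinitely many increasingly rare bursts, and since $V$ need not be bounded from below, we cannot invoke LaSalle's principle to do so.

\step{What the dissipation controls}
In each controlled cell, let $\zeta=(\zeta_1,\zeta_2)$ be the unique positive point with
\[
\zeta_2-\zeta_1=z_2-z_1,\qquad \mu\zeta_1\zeta_2=r,
\]
and put $p:=k\zeta_1$. Fix a large $t$ and let $L:=\sqrt{\ln t}$. We claim that at all times in $[t/2,t]$,
\begin{gather}
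\|u-p\|_2^2\le CW,\qquad \int\big(S(z)-S(\zeta)\big)\le CW\ln t,\label{eq:A}\\
\|e\|_H^2\le C\sqrt L\,W,\qquad \int p\,\delta\le CLW.\label{eq:B}
\end{gather}
To show this, let $w:=(v-\sigma)^2/z_2+(\sigma-1)^2+q\delta\xi$, so that $\int w\le CW$. Also let $\varepsilon:=z_1-\zeta_1=z_2-\zeta_2$ and $m:=z_2+\zeta_1=z_1+\zeta_2$. Then
\[
\varepsilon m=z_1z_2-\zeta_1\zeta_2=\frac r\mu(v-1),\qquad
-\varepsilon\le\min\{\zeta_1,\zeta_2\}\le\sqrt{r/\mu}\le\max\{\zeta_1,\zeta_2\}\le m .
\]
In particular,
\begin{equation}\label{eq:eps}
\varepsilon^2\le C\big((v-\sigma)^2+(\sigma-1)^2\big)/m^2 .
\end{equation}
As $m^2\ge c$ and $m^2\ge cz_2$, we get $\varepsilon^2\le Cw$, which gives the first part of \eqref{eq:A}.

Next, with $g(s):=s-1-\ln s\le(s-1)^2/s$, a direct computation shows that
\[
S(z)-S(\zeta)=\frac{k\varepsilon^2}{2r}+\frac k\mu\,g(z_2/\zeta_2).
\]
Suppose that $z_2\ge\zeta_2/2$. Since $m\zeta_2\ge r/\mu$, we have $m^2\zeta_2\ge c$ and $m^2z_2\zeta_2\ge c$, so \eqref{eq:eps} gives $g(z_2/\zeta_2)\le\varepsilon^2/(z_2\zeta_2)\le Cw$. Suppose instead that $z_2<\zeta_2/2$. Then $\varepsilon<0$, so $v<1/2$ and $z_2<-\varepsilon\le\sqrt{r/\mu}$. It follows that $w\ge c(v-1)^2\ge c$ and $\zeta_2\le C$. By \eqref{eq:log}, $g(z_2/\zeta_2)\le\ln(\zeta_2/z_2)\le Cw\ln t$. This proves \eqref{eq:A}.

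Since $\varphi(\xi)\ge\frac23(\xi-1)^2/(1+\sigma)$, we have $\|e\|_H^2\le C(1+\|\sigma\|_\infty)W$, and the first part of \eqref{eq:B} follows from \eqref{eq:budget}. For the second part, $p\le u$ if $\varepsilon\ge0$ and $p\le q$ otherwise, so that
\[
p\le q\max\{v,1\}\le q\big(1+\sigma+(v-\sigma)^2\big).
\]
Where $\sigma\ge1/2$ we have $1+\sigma\le6\xi$, and thus $p\delta\le Cw$. On the remaining cells, we use $p\le u+C$, the Cauchy--Schwarz and Sobolev inequalities, and \eqref{eq:budget}:
\[
\int_{\{\sigma<1/2\}}p\,\delta\le C\|p\|_2\,\|(1-\xi)_+\|_4^2\le CL\,\|(1-\xi)_+\|_H^2\le CLW .
\]
This proves \eqref{eq:B}. For later use, note that \eqref{eq:B} holds with $L=1$ whenever $1/2\le\sigma\le2$ on $\Omega$.

\step{Convexity and hole filling}
Let $s\in[t/2,t]$, and put $R(s):=\rho^{-1}\int_s^te(s')\,ds'$ on $\Oc$ and $R(s):=0$ elsewhere. Between the times $s$ and $t$, the integrator $z_2-z_1$ changes by $r\big((t-s)\delta+R(s)\big)$. The gradient $\nabla S(\zeta)=(p-\hu)(1,-1)/r$ sees only this change. Since $S$ is convex and $\hu\delta=0$, it follows that
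\[
S(\zeta(s))-S(z(t))\le(t-s)\,p(s)\,\delta+(p(s)-\hu)R(s).
\]
We combine this with \eqref{eq:Vdot}, \eqref{eq:A}, \eqref{eq:B} and $0\le\int\hx\varphi(\xi)\le CW$ to obtain
\begin{equation}\label{eq:key}
\int_s^tW\,ds'\le V(s)-V(t)\le C\big(\ln t+L(t-s)\big)W(s)+\int(p(s)-\hu)R(s).
\end{equation}

Now define $E(\tau):=\int_{t-\tau}^tW\,ds'$. Take $\ln t\le\tau\le t/4$ and $s\in I:=[t-2\tau,t-\tau]$. By \eqref{eq:B} and the Cauchy--Schwarz inequality,
\[
\|R(s)\|_H\le CL^{1/4}\sqrt{\tau E(2\tau)} .
\]
The plant equation gives $p-\hu=(p-u)+Me+\dot e$. As $|\int (Me)R|\le C\|e\|_H\|R\|_H$, the bounds \eqref{eq:A} and \eqref{eq:B} show that, at time $s$,
\begin{equation}\label{eq:N}
\Big|\int(p-u+Me)R\Big|+\Big|\int eR\Big|\le CN(s),\qquad N(s):=\sqrt{L\tau\,W(s)\,E(2\tau)} .
\end{equation}
Furthermore, $\int\dot eR=\frac{d}{ds}\int eR+\int_{\Oc}e^2/\rho$, where the last term is at most $CLW(s)$. Thus \eqref{eq:key} implies
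\[
E(\tau)\le CL\tau W(s)+CN(s)+\frac{d}{ds}\int eR\qquad\forall s\in I .
\]
Integrate this against the tent function $\chi$ of unit mass on $I$, which has $\chi\le2/\tau$ and $|\chi'|\le4/\tau$. The last term is integrated by parts and then bounded by \eqref{eq:N}. With $F:=\int_IW\,ds=E(2\tau)-E(\tau)$, the result is
\[
E(\tau)\le CLF+C\sqrt{LF\,E(2\tau)} .
\]
Adding $F$ to both sides and using Young's inequality gives $E(2\tau)\le CLF$, that is,
\[
E(\tau)\le(1-c/L)\,E(2\tau).
\]
This is Widman's hole-filling device \cite{Widman}, applied here to intervals of time. We can iterate it over $\tau=2^j\ln t\le t/4$, which allows at least $c\ln t$ steps. As $E(t/2)\le C\ln t$ by \eqref{eq:budget},
\begin{equation}\label{eq:eta}
\int_{t-1}^tW\,ds\le\eta:=C\ln t\cdot\exp\big(-c\,(\ln t)/L\big).
\end{equation}

\step{Convergence}
Let $h:=\eta^{1/3}$, which is below $1/2$ for large $t$. By \eqref{eq:eta}, there is an $s\in[t-2h,t-h]$ with $W(s)\le\eta/h$. Variation of constants from time $s$, together with \eqref{eq:semi}, \eqref{eq:budget} and \eqref{eq:B}, yields
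\[
\|e(t)\|_\infty\le Ch^{-3/4}\|e(s)\|_2+Ch^{1/4}\sqrt{\ln t}\le C\eta^{1/12}\sqrt{\ln t}.
\]
With $L=\sqrt{\ln t}$, the right side tends to $0$. Consequently, $1/2\le\sigma\le2$ on $\Omega$ for all large times, and we may repeat the argument with $L=1$. This gives $\|e(t)\|_\infty\le Ct^{-\alpha}$ for some $\alpha>0$.

It follows that $(z_2-z_1)/t\to\theta(\hx-\rho)\ge0$ uniformly. For any $h>0$, we thus eventually have $z_2\ge z_1-ht$ in all cells, and then $\dot z_1\le0$ wherever $z_1\ge ht+\sqrt{r/\mu}$. Hence $z_1/t\to0$ uniformly, which proves the claim on $z_2$.

Finally, let $f\ge0$ be a test function in (T), or a vector in (N), and put $y(t):=\int f\,(u(t)-\hu)$. From $u-\hu=\dot e+Me$ we see that $\int_t^{t+h}y\,ds\to0$ for each fixed $h>0$. Also, $\dot y\le C$ since $\dot z_1\le r$. Therefore
\[
\frac1h\int_t^{t+h}y\,ds-Ch\ \le\ y(t)\ \le\ \frac1h\int_{t-h}^ty\,ds+Ch .
\]
Letting $t\to\infty$ and then $h\to0$ gives $y(t)\to0$. Every test function is a difference of nonnegative ones, so $u(t)\to\hu$.
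\end{proof}

The limit $\hx$ depends on the controllers only through their locations and set-points. In a tissue, the free boundary of \eqref{eq:obs} separates the cells that adapt perfectly from those whose sensor species grows linearly.

For networks we can identify the leading term of $x-\hx$. Split $\Oc$ into the \emph{active}, \emph{slack} and \emph{borderline} controllers,
\[
\mathcal A:=\{i:\hu_i>0\},\qquad \mathcal S:=\{i:\hx_i>\rho_i\},\qquad \mathcal B:=\{i:\hu_i=0,\ \hx_i=\rho_i\}.
\]
Let $G$ be the inverse of the principal submatrix of $M$ on $\Omega\setminus\mathcal A$, padded with zeros to size $n\times n$, and let $a:=k\rho/\mu$.

\begin{theorem}[Exact rates for networks]\label{thm:rate}
Consider \eqref{eq:sys} in setting \textup{(N)}, with any nonnegative initial condition.
\begin{itemize}
\item[(i)] If $\mathcal S=\mathcal B=\emptyset$, there is a unique equilibrium. It is globally asymptotically stable and locally exponentially stable.
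\item[(ii)] If $\mathcal S\ne\emptyset$ and $\mathcal B=\emptyset$, then $t\,(x(t)-\hx)\to G\pi\neq0$, where $\pi_i=a_i/(\hx_i-\rho_i)$ on $\mathcal S$ and $\pi_i=0$ elsewhere.
\item[(iii)] If $\mathcal B\ne\emptyset$, then $\sqrt t\,(x(t)-\hx)\to G\pi\ne0$, where $\pi$ is the unique vector that is positive on $\mathcal B$, vanishes elsewhere and satisfies
\begin{equation}\label{eq:pi}
\pi_i\,(G\pi)_i=a_i/2\qquad\forall i\in\mathcal B .
\end{equation}
\end{itemize}
Moreover, $t\,u_i(t)\,(x_i(t)-\rho_i)$ tends to $a_i$ for $i\in\mathcal S$ and to $a_i/2$ for $i\in\mathcal B$.
\end{theorem}

\begin{proof}
We view the plant and the active controllers as one system, driven by the input $u^\circ$ of the other controllers. That is, $u^\circ_i:=u_i$ for $i\notin\mathcal A$ and $u_i^\circ:=0$ for $i\in\mathcal A$.

\step{The active controllers}
At an active node, $z_1\to\hu_i/k>0$ and $x_i\to\rho_i$ by Theorem~\ref{thm:main}. The equation for $z_2$ is linear in $z_2$, so $z_2$ has a positive limit as well. Let $Z\to0$ be the deviation of the plant and the active controllers from their limits. Then
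\begin{equation}\label{eq:Z}
\dot Z=(J+o(1))Z+(u^\circ,0),
\end{equation}
where $J$ is the Jacobian of the system with only the active controllers.

We claim that $J$ is Hurwitz. The computation leading to \eqref{eq:Vdot} applies to this smaller system, with the same $(\hx,\hu)$. Its function $V$ has a critical point at $Z=0$ with Hessian $P\succ0$, and the quadratic terms of \eqref{eq:Vdot} give $Z^\top PJZ\le-c|e|^2$. Hence an eigenvector of $J$ whose eigenvalue has nonnegative real part has $e=0$. Its $z_1$-components then vanish by the linearized plant equation, and its $z_2$-components vanish by the linearized equation for $z_1$. This is impossible, so $J$ is Hurwitz. As $u^\circ=0$ when $\mathcal A=\Oc$, we have proved (i).

Now suppose that $t^\kappa u^\circ\to\pi$ for some $\kappa>0$. Then $\frac{d}{dt}(t^\kappa Z)=(J+o(1))\,t^\kappa Z+(\pi,0)+o(1)$, so $t^\kappa Z\to-J^{-1}(\pi,0)$. Let $e^*$ be the plant part of this limit. Subtracting the two linearized controller equations shows that $e^*=0$ on $\mathcal A$, while $Me^*=\pi$ off $\mathcal A$. Thus $e^*=G\pi$, and it remains to find the asymptotics of $u^\circ$.

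\step{The slack controllers}
At a node $i\in\mathcal S\cup\mathcal B$ we have $z_1\to0$. This forces $z_2\to\infty$. Otherwise, as $\dot z_2\le C$, the variable $z_2$ would be uniformly bounded on arbitrarily late intervals of unit length, and on these $\dot z_1\to r$, a contradiction. From
\[
\dot v=-\mu(z_1+z_2)(v-1)+\mu z_1(x_i/\rho_i-1)
\]
we then get $v\to1$. Writing $X_i$ for $z_2/\theta$ at node $i$, this means that
\begin{equation}\label{eq:uX}
u_i=(1+o(1))\,a_i/X_i\qquad\forall i\in\mathcal S\cup\mathcal B .
\end{equation}
For $i\in\mathcal S$, Theorem~\ref{thm:main} gives $X_i/t\to\hx_i-\rho_i>0$, so $tu_i\to a_i/(\hx_i-\rho_i)$. Since $G$ is nonnegative with $G_{ii}>0$ for $i\notin\mathcal A$, this proves (ii), as well as the last claim for $\mathcal S$.

\step{The borderline controllers}
Let $U(t):=\int_0^tu^\circ ds$. The equation for $z_2-z_1$ shows that $\int_0^te_i\,ds$ is $O(1)$ on $\mathcal A$ and is $X_i+O(1)$ on $\mathcal B$. Integrating the plant equation off $\mathcal A$, we get
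\[
X_i=(GU)_i+O(1)\qquad\forall i\in\mathcal B .
\]
For $i\in\mathcal B$, we thus have $X_i\ge G_{ii}U_i-C$ and $X_i\to\infty$, so $X_i\ge cU_i$ for large $t$. By \eqref{eq:uX}, $U_i\dot U_i\le C$, and so $U_i=O(\sqrt t)$. As $U=O(\ln t)$ on $\mathcal S$, it follows that $X_i=O(\sqrt t)$. Using \eqref{eq:uX} once more, $U_i\ge c\sqrt t$.

Let $G_0$ be the principal submatrix of $G$ on $\mathcal B$, and consider $Y:=G_0U_{\mathcal B}/\sqrt t$ as a function of $s=\ln t$. By the above, $Y$ eventually stays in a compact subset of the open positive orthant, $X_{\mathcal B}/\sqrt t=Y+o(1)$, and
\[
\frac{dY}{ds}=G_0(a/Y)-Y/2+o(1).
\]

Equation \eqref{eq:pi} has a positive solution. Indeed, map $\pi$ to the vector whose $i$-th entry is the positive root $\lambda$ of $\lambda\big(G_{ii}\lambda+\sum_{j\in\mathcal B\setminus\{i\}}G_{ij}\pi_j\big)=a_i/2$. This is a continuous self-map of the box $\prod_{i\in\mathcal B}[0,\sqrt{a_i/(2G_{ii})}]$, and Brouwer's theorem applies. Take any positive solution $\pi$, and set $Y^*:=a/\pi=2G_0\pi$ and $b:=a/Y-a/Y^*$.

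The existence of a diagonal Lyapunov matrix is inherited by inverses and by principal submatrices. Hence $QG_0+G_0^\top Q\succ0$ for some positive diagonal $Q$. The function $\Lambda:=\sum_{i\in\mathcal B}Q_{ii}\,a_i\,g(Y_i/Y_i^*)$ has gradient $-Qb$. Since $b_i(Y_i-Y_i^*)\le0$ and $Y$ stays in a compact set,
\[
\frac{d\Lambda}{ds}=-b^\top QG_0b+\tfrac12b^\top Q(Y-Y^*)+o(1)\le-c\Lambda+o(1).
\]
Therefore $Y\to Y^*$, which also shows that $\pi$ is unique. By \eqref{eq:uX}, $\sqrt t\,u^\circ\to\pi$. This proves (iii), and the last claim for $\mathcal B$ follows from \eqref{eq:pi}.
\end{proof}

\begin{remark}[One and two cells]
Theorem~\ref{thm:rate} covers the disturbances $d\ge\gamma\rho$ that are excluded in \cite{Jong}, where $M=\gamma$. If $d>\gamma\rho$, then $x-d/\gamma\sim a/((d-\gamma\rho)t)$. If $d=\gamma\rho$, the set-point is still reached, with $x-\rho\sim\sqrt{a/(2\gamma t)}$. For the two cells considered earlier, if \eqref{eq:two} fails, then the first cell adapts perfectly and the second converges to $D\rho_1/(\gamma+D)$. \hfill$\circ$
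\end{remark}

\begin{remark}[Interior-point methods]
Interior-point methods solve \eqref{eq:obs} by prescribing small positive values for the products $u_i(x_i-\rho_i)$ and sending them to zero; see, \textit{e.g.}, \cite{CPS}. By Theorem~\ref{thm:rate}, the slack and borderline controllers of a network do the same, with barrier parameter $1/t$ and weights $a_i$ and $a_i/2$, respectively. Windup is the mechanism that lowers the barrier parameter. \hfill$\circ$
\end{remark}

\section{Discussion and conclusion}
In the settings (N) and (T), conflicting set-points make controller species diverge, but the plant converges and its limit can be computed from \eqref{eq:obs}. Collocation cannot simply be dropped, since a two-stage cascade that is actuated at its first stage and sensed at its second can oscillate \cite{BGK,WOS}. For tissues, we have not determined the best exponent $\alpha$, nor whether $u$ converges strongly. Spatially constant solutions with $d=\gamma\rho$ show that $\alpha$ cannot exceed $1/2$ in general. It would also be of interest to treat rough set-point profiles, for which $\hu$ may be a singular measure.

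\begin{thebibliography}{99}
\bibitem{BGK} C.~Briat, A.~Gupta, and M.~Khammash, ``Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks,'' \emph{Cell Systems}, vol.~2, no.~1, pp.~15--26, 2016.
\bibitem{Jong} W.~Jongeneel, ``First-order plants are globally asymptotically stable under antithetic feedback,'' arXiv:2610.06608, 2026.
\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{CPS} R.~W. Cottle, J.-S. Pang, and R.~E. Stone, \emph{The Linear Complementarity Problem}. Academic Press, 1992.
\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem{Briat} C.~Briat, ``A biology-inspired approach to the positive integral control of positive systems: the antithetic, exponential, and logistic integral controllers,'' arXiv:1912.10468, 2019.
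\bibitem{WOS} M.~K. Wafi, A.~C.~B. de~Oliveira, and E.~D. Sontag, ``Boundedness of solutions in feedback systems with antithetic controllers,'' arXiv:2604.27290, 2026.
\bibitem{PDO} T.~Plesa, A.~Dack, and T.~E. Ouldridge, ``Integral feedback in synthetic biology: Negative-equilibrium catastrophe,'' arXiv:2102.10668, 2021.
\bibitem{FGK} M.~Filo, A.~Gupta, and M.~Khammash, ``Anti-windup strategies for biomolecular control systems facilitated by model reduction theory for sequestration networks,'' \emph{Science Advances}, vol.~10, 2024.
\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford University Press, 1958.
\bibitem{SP} J.~W. Simpson-Porco, ``Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems,'' arXiv:2103.06836, 2021.
\bibitem{Agner} F.~Agner \emph{et al.}, ``Decentralized PI-control and anti-windup in resource sharing networks,'' arXiv:2311.00433, 2023.
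\bibitem{MMP} P.~Michel, S.~Mischler, and B.~Perthame, ``General relative entropy inequality: an illustration on growth models,'' \emph{J. Math. Pures Appl.}, vol.~84, pp.~1235--1260, 2005.
\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, vol.~5, pp.~299--308, 1971.
\end{thebibliography}

\end{document}
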